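# On the Gap Between Static and Dynamic Orders of Backups in Value Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gauss-Seidel value iteration can keep one order of states or, like backward value iteration, choose a new order in every sweep. This paper determines how much the second option can gain over the best static order when each sweep backs up every state once. For policy evaluation from a monotone initialisation, with convergence time measured by the area under the error curve, it shows that (1) the best static time is at most eight times the geometric mean of the best dynamic time and the time of synchronous iteration, and (2) dynamic orders gain at most a factor O(n^{1/3}) on n states. It then shows that (3) the corresponding bounds hold for the asymptotic rate of value iteration as the discount factor tends to one, provided that the optimal policy is unique and the initialisation is strictly pessimistic or strictly optimistic. In particular, the dynamic speed-up is then at most a constant times the square of the best static speed-up. Finally, (4) all these bounds are tight up to constants: there are Markov chains on which alternating two orders is Ω(n^{1/3}) times faster than every static order.**

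## I. Introduction and Motivation

We study planning in a Markov Decision Process (MDP) with $n$ states, finitely many actions, rewards $R_x(a)$, transition probabilities $T_{x,a}(x')$ and discount factor $\gamma$ [1]. Gauss-Seidel value iteration approaches the optimal value function, $V^*$, by executing in place the backup

$$V(x)\leftarrow\max_a\Big\{R_x(a)+\gamma\sum_{x'}T_{x,a}(x')V(x')\Big\}.\tag{1}$$

A *sweep* backs up every state once, in some order. Backward value iteration (BVI) [2] recomputes this order in every sweep. Grześ and Hoey [3] found experimentally that a well chosen *static* order competes with such *dynamic* orders. Their finding raises a question that does not depend on any particular heuristic: if both are chosen as well as possible, can a sequence of orders do much better than a single order?

For a single order, Varga [4] proved that symmetric nonnegative iteration matrices allow at most a twofold gain over synchronous iteration. Greenberg and Vanderbei [5] gave probabilistic interpretations of Gauss-Seidel iteration and an ordering heuristic. For general positive definite systems, reshuffling between sweeps can beat every static order by a polynomial factor [6], [7], but those examples have negative entries in the Jacobi matrix and so do not come from MDPs. In the related problem of embedding random words in a common supersequence, repeating one permutation is optimal for run-length-limited sources [8]. We know of no earlier general comparison between the best static and the best dynamic order in MDPs.

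This paper makes four contributions. (1) For policy evaluation from a monotone initialisation, the mean convergence times of the best static order, the best dynamic orders and synchronous iteration satisfy $\tau_{\rm stat}\le8\sqrt{\tau_{\rm dyn}\tau_{\rm sync}}$. (2) In the same setting, $\tau_{\rm stat}=O(n^{1/3}\tau_{\rm dyn})$. (3) For value iteration with a unique optimal policy and a strictly pessimistic or optimistic initialisation, the asymptotic speed-ups over synchronous iteration as $\gamma\to1$ satisfy

$$S_{\rm dyn}=O\big(\min\{S_{\rm stat}^2,\;n^{1/3}S_{\rm stat}\}\big).$$

(4) One family of sparse Markov chains attains all these bounds, up to constants, with only two orders.

The comparison is always with the best static order, and we do not claim that this order can be found efficiently. Methods that back up some states more often than others, such as prioritised sweeping, are outside our model.

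Section II introduces the measures of convergence. Section III converts a sequence of orders into one order and proves the first bound, and Section IV proves the second. Section V transfers both to value iteration. Section VI constructs the matching examples, and Section VII concludes.

## II. Background

### A. Schedules and Convergence Time

*Definition 1:* A *schedule* is a sequence $\Sigma=(\sigma_1,\sigma_2,\dots)$ of linear orders of the states, where sweep $k$ uses $\sigma_k$. It is *static* if all the orders are equal. We write $x<_ky$ if $\sigma_k$ backs up $x$ before $y$, and $V_k$ for the value function after $k$ sweeps.

An algorithm that chooses its orders adaptively produces a schedule in every run, so upper bounds for all schedules apply to it too.

Policy evaluation uses the backup $V(x)\leftarrow R(x)+\sum_{x'}M(x,x')V(x')$, where $M$ is nonnegative with spectral radius below one. This covers discounted policies and proper policies of stochastic shortest path problems. The fixed point is $V^\pi$. As in [3], the initialisation is *monotone* if the residual $b=R+MV_0-V_0$ is nonnegative (pessimistic) or nonpositive (optimistic). We assume $b\ne0$.

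*Definition 2:* Fix positive weights $\xi$ and let $\|v\|_\xi=\sum_x\xi(x)|v(x)|$. The *mean convergence time* of a schedule is

$$\tau(\Sigma)=\sum_{k\ge0}\frac{\|V^\pi-V_k\|_\xi}{\|V^\pi-V_0\|_\xi}.$$

Its infimum over all schedules is $\tau_{\rm dyn}$, and its minimum over static schedules is $\tau_{\rm stat}$. The same sum for synchronous (Jacobi) iteration is $\tau_{\rm sync}$.

For example, an error that shrinks by a factor $\rho$ per sweep gives $\tau=1/(1-\rho)$.

### B. Backups and Random Words

A *word* is a nonempty finite sequence of states. Let $N_\Sigma(w)$ be the least $k$ for which $w$ is a subsequence of the concatenation $\sigma_1\cdots\sigma_k$. The next lemma is a version of the classical path interpretation of Gauss-Seidel iteration (compare [5]).

*Lemma 1:* For policy evaluation from a monotone initialisation, there is a terminating Markov chain whose trajectory $X=X_1\cdots X_\ell$ satisfies $\tau_{\rm sync}=\mathbb E\,\ell<\infty$ and $\tau(\Sigma)=\mathbb E\,N_\Sigma(X)$ for every $\Sigma$.

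*Proof:* By symmetry assume $b\ge0$. Give the word $x_1\cdots x_l$ the weight $b(x_1)\prod_{t<l}M(x_{t+1},x_t)$. In terms of $U=V-V_0$, a backup is $U(y)\leftarrow b(y)+\sum_xM(y,x)U(x)$. By induction, $U(y)$ is the total weight of the words that end in $y$ and are subsequences of the backups made so far. Hence

$$V^\pi(y)-V_k(y)=\sum_{w\text{ ends in }y,\ N_\Sigma(w)>k}\operatorname{weight}(w).\tag{2}$$

For synchronous iteration the same holds with the length of $w$ in place of $N_\Sigma(w)$.

Let $h^\top=\xi^\top(I-M)^{-1}$. Start a chain with law $\mu(x)\propto b(x)h(x)$. From $x$, move to $y$ with probability $P(x,y)=M(y,x)h(y)/h(x)$, and stop with the remaining probability $\xi(x)/h(x)$. A word ending in $y$ then has probability $\xi(y)\operatorname{weight}(w)/\|V^\pi-V_0\|_\xi$. The $k$th term in Definition 2 is therefore $\Pr(N_\Sigma(X)>k)$, and we sum over $k$. ■

One special case is used later. Let $T$ be an irreducible stochastic matrix with stationary distribution $\xi$. Its *unit-reward problem* has $M=\gamma T$, $R=1$, $V_0=0$ and weights $\xi$. Here $X$ is a stationary trajectory of $T$ read backwards, with an independent geometric length of mean $1/(1-\gamma)$. For a static order $\sigma$ this gives

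$$\tau(\sigma)=1+\frac{\gamma}{1-\gamma}\,\varphi(\sigma),\qquad \varphi(\sigma)=\sum_{x'\ge_\sigma x}\xi(x)T(x,x').\tag{3}$$

## III. From a Schedule to a Static Order

A schedule may serve different parts of the state space in different sweeps. We will assign each state to one sweep that serves it, and show that neighbouring states seldom receive different assignments.

Fix a schedule and the chain of Lemma 1, and put $B=\tau(\Sigma)$ and $H=\tau_{\rm sync}$, so that $1\le B\le H$. Let $K_t=N_\Sigma(X_1\cdots X_t)$. Then $K_1=1$. If $K_t=k$, then $K_{t+1}$ equals $k$ when $X_t<_kX_{t+1}$ and $k+1$ otherwise.

Let $\nu(x)$ be the expected number of visits to $x$. States with $\nu(x)=0$ can be ignored. Define the probability vector $p_x$ so that $\nu(x)p_x(k)$ is the expected number of visits to $x$ with $K_t=k$, and put $F(x,y)=\nu(x)P(x,y)$. By the Markov property, the expected number of steps from $x$ to $y$ that start with $K_t=k$ is $F(x,y)p_x(k)$. Thus

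$$\sum_{x,y}F(x,y)=H-1,\qquad\sum_k\sum_{x\ge_ky}F(x,y)p_x(k)=B-1.\tag{4}$$

The first step uses the correlated rounding of Kleinberg and Tardos [9].

*Lemma 2:* We have $\tau_{\rm stat}\le B+D$, where $D=\sum_{x,y}F(x,y)\|p_x-p_y\|_1$.

*Proof:* Let points arrive in $\{1,2,\dots\}\times[0,1]$ as a Poisson process of unit intensity. Let $\kappa(x)$ be the first coordinate of the earliest point in the region $\{(k,u):u\le p_x(k)\}$. Then $\kappa(x)$ has law $p_x$. The labels of $x$ and $y$ can differ only if the earliest point in the union of their regions lies in the symmetric difference. This has probability at most $\|p_x-p_y\|_1$.

Let $\sigma$ sort the states by label, and those with label $k$ by $\sigma_k$. Then

$$\Pr(x\ge_\sigma y)\le\|p_x-p_y\|_1+\sum_{k:\,x\ge_ky}p_x(k).$$

Since $\tau(\sigma)=1+\sum_{x\ge_\sigma y}F(x,y)$, Equation 4 gives $\mathbb E\,\tau(\sigma)\le B+D$. ■

We bound $D$ by entropy and Pinsker's inequality, as is done for martingales of probabilities in [10]. The obstacle is that $p_x(k+1)/p_x(k)$ is unbounded, so one change of sweep can have a large effect on entropy. An invertible smoothing removes this obstacle. With $p_x(k)=0$ for $k\le0$, define a distribution on the integers by

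$$q_x(j)=\sum_{k\ge j}2^{j-k-1}p_x(k).$$

It satisfies

$$p_x(j)=2q_x(j)-q_x(j+1),\qquad q_x(j+1)\le2q_x(j),\tag{5}$$

and consequently

$$D\le3\sum_{x,y}F(x,y)\|q_x-q_y\|_1.\tag{6}$$

*Lemma 3:* The quantity $\mathcal E=\sum_{x,y}F(x,y)\,\mathrm{KL}(q_x\|q_y)$ is at most $2.1B$, where KL denotes relative entropy with natural logarithms.

*Proof:* Let $\Gamma$ be independent of $X$ with $\Pr(\Gamma=i)=2^{-i-1}$ for $i\ge0$. Put $J_t=K_t-\Gamma$ and $Z_t=-\ln q_{X_t}(J_t)\ge0$. By Equation 5,

$$\ln\frac{q_{X_t}(J_t)}{q_{X_{t+1}}(J_t)}\le Z_{t+1}-Z_t+(K_{t+1}-K_t)\ln2 .$$

Sum over $t<\ell$ and take expectations. The negative parts on the left have total expectation at most $\sum F<\infty$, so the left side gives $\mathcal E$. Hence $\mathcal E\le\mathbb EZ_\ell+(B-1)\ln2$.

The stopping probability depends only on the state, so $J_\ell$ has law $q_x$ given $X_\ell=x$. Therefore $\mathbb EZ_\ell$ is the conditional entropy of $J_\ell$ given $X_\ell$. It is at most the sum of the entropies of $K_\ell$ and $\Gamma$. The first is at most $B\ln2$, by comparison with the distribution $2^{-k}$, and the second is $2\ln2$. Thus $\mathcal E\le(2B+1)\ln2\le2.1B$. ■

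*Theorem 1:* For policy evaluation from a monotone initialisation,

$$\tau_{\rm stat}\le8\sqrt{\tau_{\rm dyn}\,\tau_{\rm sync}}.$$

*Proof:* Pinsker's inequality, the Cauchy-Schwarz inequality and Equations 4 and 6 give $D\le3\sqrt{2H\mathcal E}\le7\sqrt{HB}$. Apply Lemma 2, use $B\le\sqrt{HB}$, and take the infimum over schedules. ■

## IV. A Bound in Terms of the Number of States

So far we have not used the fact that a sweep contains each state only once. The next lemma exploits it. Its potential is a bounded variant of the *spread* used by Paterson, Peres, Thorup, Winkler and Zwick for the maximum overhang problem [11], where a cube root arises for a similar reason. Pairwise distances also serve as a potential in the weight lemma for regular branching programs [12]. Write $\omega(s)=\min\{|s|,s^2\}$.

*Lemma 4:* Let $Y$ be a random strictly increasing sequence in a linearly ordered set of at most $n$ elements, nonempty with probability $\beta$. Let $f(x,y)$ be the probability that $x$ immediately precedes $y$ in $Y$. For a real function $g$, put $\Delta_{xy}=g(x)-g(y)$ and

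$$W=\sum_{x,y}f(x,y)|\Delta_{xy}|,\quad Q=\sum_{x,y}f(x,y)\omega(\Delta_{xy}),\quad A=\sum_y\Big|\sum_xf(x,y)\Delta_{xy}\Big|.$$

Then $W\le n^{1/3}(2\beta+3A+9Q)$.

*Proof:* By conditioning we may assume $\beta=1$. Let $W_y,Q_y,A_y$ be the contributions of $y$ to the three sums, and let $f_y=\sum_xf(x,y)\le1$.

The function $\psi(s)=e^{-|s|}$ is 1-Lipschitz, and $\psi(s)-s^2/2$ is concave. With $\psi'(0)=0$, it follows that

$$\psi(s+\Delta)\le\psi(s)+\psi'(s)\Delta+2\omega(\Delta).\tag{7}$$

Also $1-\psi(s)\ge|s|-\omega(s)$ and $\omega(s-s')\le2\omega(s)+2\omega(s')$.

Place a token on the last element of $Y$, and process all elements in decreasing order. When $y$ is processed, a token at $y$ moves to the predecessor of $y$ in $Y$, if there is one. For the current law $\eta$ of the token, let

$$\Psi=\sum_{z,z'}\eta(z)\eta(z')\,\psi(g(z)-g(z'))\in[0,1].$$

Processing $y$ replaces a mass $f_y$ at $y$ by the masses $f(x,y)$. By Equation 7, pairs consisting of one moved and one unmoved mass increase $\Psi$ by at most $2A_y+4Q_y$. Pairs of moved masses decrease it by

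$$\sum_{x,x'}f(x,y)f(x',y)\big(1-\psi(\Delta_{xy}-\Delta_{x'y})\big)\ge f_y(W_y-A_y-4Q_y),$$

where we used $\sum_{x'}f(x',y)|\Delta_{xy}-\Delta_{x'y}|\ge f_y|\Delta_{xy}|-A_y$. Summing over $y$ gives

$$\sum_yf_yW_y\le1+3A+8Q.$$

Let $\epsilon=n^{-1/3}$. The elements with $f_y\ge\epsilon$ contribute at most $n^{1/3}(1+3A+8Q)$ to $W$. Since $|s|\le\epsilon+\omega(s)/\epsilon$, the others contribute at most $n\epsilon^2+Q/\epsilon=n^{1/3}(1+Q)$. ■

*Theorem 2:* For policy evaluation on $n$ states from a monotone initialisation,

$$\tau_{\rm stat}\le C_0\,n^{1/3}\,\tau_{\rm dyn},$$

where $C_0$ is an absolute constant. One may take $C_0=1627$.

*Proof:* Keep the notation of Section III. For $k\ge1$ and $j\le k$, apply Lemma 4 to the sequence of those $X_t$ with $K_t=k$ and to $g(x)=\ln q_x(j)$, which is finite on the states that can occur. In this application

$$f(x,y)=F(x,y)p_x(k)\mathbf 1\{x<_ky\},\qquad\beta=\Pr(K_\ell\ge k).$$

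Multiply the resulting inequality by $\alpha_{jk}=2^{j-k-1}$ and sum over $j$ and $k$. From now on, $W,Q,A$ denote these weighted sums. As $\sum_{j\le k}\alpha_{jk}=1$, we obtain

$$W\le n^{1/3}(2B+3A+9Q).\tag{8}$$

For a pair with $F(x,y)>0$, define

$$\delta_j=q_x(j)-q_y(j),\qquad\lambda_j=\ln\frac{q_x(j)}{q_y(j)},\qquad d_j=q_x(j)\lambda_j-\delta_j,$$

and $\bar q_j=\max\{q_x(j),q_y(j)\}$. Terms with a zero factor $q_x(j)$ or $p_x(k)$ are taken to be zero, and indices with $\bar q_j=0$ are omitted. Then $\sum_jd_j=\mathrm{KL}(q_x\|q_y)$ and

$$q_x(j)\,\omega(\lambda_j)\le3d_j,\qquad\delta_j^2\le2\bar q_jd_j.\tag{9}$$

The first inequality is $\omega(\lambda)\le3(e^{-\lambda}-1+\lambda)$. The second is Taylor's theorem for $t\ln t$. Since $\sum_k\alpha_{jk}p_x(k)=q_x(j)$, the first gives $Q\le3\mathcal E$.

Next we bound

$$A=\sum_{j\le k}\sum_y\Big|\sum_{x<_ky}F(x,y)\,\alpha_{jk}p_x(k)\lambda_j\Big|.$$

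Because $|\lambda|\le1+\omega(\lambda)$, Equations 4 and 9 show that extending the inner sum to all $x$ changes the total by at most $B+3\mathcal E$. Write $\alpha_{jk}p_x(k)=q_x(j)\theta_x(j,k)$, where $\theta_x(j,\cdot)$ is a probability vector, chosen arbitrarily when $q_x(j)=0$. Suppressing the arguments $(j,k)$,

$$\alpha_{jk}p_x(k)\lambda_j=\theta_xd_j+(\theta_x-\theta_y)\delta_j+\theta_y\delta_j.$$

The first term contributes at most $\mathcal E$.

For the second term, recall that normalising two nonnegative vectors $v,v'$ leaves them at distance at most $2\|v-v'\|_1/\max\{\|v\|_1,\|v'\|_1\}$. With Equation 5 this gives

$$\|\theta_x(j,\cdot)-\theta_y(j,\cdot)\|_1\le\frac2{\bar q_j}\sum_{k\ge j}\alpha_{jk}|p_x(k)-p_y(k)|\le\frac4{\bar q_j}\sum_{k\ge j}2^{j-k}|\delta_k|.$$

Put $r_j=|\delta_j|/\sqrt{\bar q_j}$. Equation 5 also gives $\bar q_k\le2^{k-j}\bar q_j$ for $k\ge j$, so

$$\sum_j|\delta_j|\,\|\theta_x(j,\cdot)-\theta_y(j,\cdot)\|_1\le4\sum_{j\le k}2^{(j-k)/2}r_jr_k\le14\sum_jr_j^2.$$

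By Equation 9, the second term contributes at most $28\mathcal E$.

The third term contributes at most

$$\sum_{y,j}\Big|\sum_xF(x,y)\delta_j\Big|\le\sum_{y,k}\Big|\sum_xF(x,y)\big(p_x(k)-p_y(k)\big)\Big|.$$

Let $z_k(y)=\sum_{x\ge_ky}F(x,y)p_x(k)$ for $k\ge1$, and let $z_0=\mu$. Counting arrivals at $y$ gives $\nu(y)=\mu(y)+\sum_xF(x,y)$ and

$$\nu(y)p_y(k)=\sum_xF(x,y)p_x(k)-z_k(y)+z_{k-1}(y).$$

The last inner sum in the bound therefore equals $z_k(y)-z_{k-1}(y)+\mu(y)p_y(k)$. By Equation 4, the third term contributes at most $(B-1)+B+1=2B$.

Altogether $A\le3B+32\mathcal E$. Equation 8 and Lemma 3 now give

$$W\le n^{1/3}(11B+123\mathcal E)\le270\,n^{1/3}B.$$

Finally,

$$\|q_x-q_y\|_1=2\sum_j\max\{\delta_j,0\}\le2\sum_{j\le k}\alpha_{jk}p_x(k)\min\{1,|\lambda_j|\}.$$

Use $|\lambda_j|$ for the minimum when $x<_ky$, and $1$ otherwise. Equations 4 and 6 yield $D\le6(W+B)$, and Lemma 2 completes the proof. ■

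## V. Value Iteration

We return to Equation 1, with rewards and transitions fixed and $\gamma$ varying. We assume that there are $\gamma_0\in(0,1)$ and a policy $\pi$ such that, for every $\gamma\in[\gamma_0,1)$:

1. $\pi(x)$ is the only optimal action in each state $x$;
2. $V_0<V^*$ in all states, or $V_0>V^*$ in all states.

*Definition 3:* The *speed-up* of a schedule is

$$s_\gamma(\Sigma)=\limsup_{k\to\infty}\frac{\ln\|V_k-V^*\|_\infty}{k\ln\gamma}.$$

Let $S_{\rm dyn}$ be its supremum over all schedules and all $\gamma\in[\gamma_0,1)$. Let $S_{\rm stat}=\max_\sigma\lim_{\gamma\to1}s_\gamma(\sigma)$.

Synchronous iteration has speed-up one. The existence of the limit is shown below. By a *class* we mean a closed communicating class of the transition matrix $T$ of $\pi$.

*Lemma 5:* Under the two assumptions, the following hold.

(a) If $s_\gamma(\Sigma)>s>0$, then there is $k$ such that the periodic repetition $\Sigma'$ of $\sigma_1,\dots,\sigma_k$ satisfies $\limsup_{\gamma'\to1}(1-\gamma')\tau(\Sigma')\le1/s$ in the unit-reward problem of every class with discount $\gamma'$.

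(b) Let $\Sigma$ be periodic and $a>0$. Suppose that, in every class, a reversed stationary trajectory of length $l$ has $\mathbb EN_\Sigma\le al+O(1)$. Then $\liminf_{\gamma\to1}s_\gamma(\Sigma)\ge1/a$.

*Proof:* Backups preserve the strict sign of $V-V^*$. Since $V_k\to V^*$ and the optimal actions are unique, all backups eventually use $\pi$. From then on, the absolute error lies between two positive constant multiples of $e_k$, where $e_k$ results from $e_0=1$ by $k$ sweeps of $e(x)\leftarrow\gamma(Te)(x)$. We may thus compute $s_\gamma$ from $e_k$, which is also $1-\gamma$ times the error for unit rewards.

(a) Choose $k$ with $\|e_k\|_\infty\le\gamma^{sk}$. For $\gamma'=\gamma^u$ with $0<u<1$, Jensen's inequality gives $\gamma'T(e^u)\le(\gamma Te)^u$, with powers taken entrywise. By induction over backups, the same $k$ sweeps at discount $\gamma'$ map the vector $1$ to at most $\gamma'^{\,sk}$ in every state. Sweeps are nonexpansive, so $\tau(\Sigma')\le k/(1-\gamma'^{\,sk})$. Let $\gamma'\to1$.

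(b) Let $r$ be the period. Then $N_\Sigma(ww')\le N_\Sigma(w)+N_\Sigma(w')+r$. Moreover, $N_\Sigma(w)$ is at most the length of $w$ and does not increase when letters are deleted.

Let $N_l$ be the value of $N_\Sigma$ on the reversed trajectory of length $l$. For each $l$, every class contains a starting state $z$ with $\mathbb E_zN_l\le al+O(1)$. From any state, one of these states is reached in an expected time that is bounded independently of $l$. Hence $\mathbb E_yN_l\le al+O(1)$ for all $y$.

Fix $a''>a'>a$, and choose $l_0$ with $\mathbb E_y(N_{l_0}+r)<a'l_0$ for all $y$. For all small $t>0$, we then have $\mathbb E_y\exp(t(N_{l_0}+r))\le\exp(ta'l_0)$. Cutting a trajectory into blocks of length $l_0$ gives

$$\Pr\nolimits_y(N_l>k)\le\exp\big(-tk+ta'(l+l_0)\big).$$

By Equation 2, $e_k(y)=(1-\gamma)\sum_l\gamma^{l-1}\Pr_y(N_l>k)$. For $\gamma$ close to one, take $t=\ln(1/\gamma)/a''$. The series is then $O(\exp(-tk))$, so $s_\gamma(\Sigma)\ge1/a''$. ■

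*Theorem 3:* If the optimal policy is unique and the initialisation is strictly pessimistic or optimistic, as in assumptions 1 and 2, then

$$S_{\rm dyn}\le\min\{64\,S_{\rm stat}^2,\;C_0\,n^{1/3}S_{\rm stat}\}.$$

*Proof:* For a class $\mathcal C$, let $\varphi_{\mathcal C}(\sigma)>0$ be the quantity in Equation 3. The two parts of Lemma 5, applied to a static order, give

$$s_\gamma(\sigma)\le\lim_{\gamma'\to1}s_{\gamma'}(\sigma)=\frac1{\max_{\mathcal C}\varphi_{\mathcal C}(\sigma)}.\tag{10}$$

Classes are disjoint and can be ordered independently, so some class has $\min_\sigma\varphi_{\mathcal C}(\sigma)=1/S_{\rm stat}$. Consider its unit-reward problem, and let $0<s<S_{\rm dyn}$. As $H=\tau_{\rm sync}\to\infty$, Equation 3 gives $\tau_{\rm stat}/H\to1/S_{\rm stat}$, and Lemma 5(a) gives $\limsup\tau_{\rm dyn}/H\le1/s$. By Theorems 1 and 2,

$$1/S_{\rm stat}\le\min\{8/\sqrt s,\;C_0n^{1/3}/s\}.$$

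Let $s\to S_{\rm dyn}$. ■

If $T$ is reversible on some class, then $\varphi_{\mathcal C}(\sigma)\ge1/2$ there for every order, and hence $S_{\rm dyn}\le256$. Thus Varga's constant bound for a single order extends, with a larger constant, to all sequences of orders.

Uniqueness of the optimal policy cannot be dropped. Consider a corridor of $n$ states with deterministic moves to either neighbour, zero rewards and $V_0=-1$. Then $V_k(y)=-\gamma^l$, where $l$ is the number of states in the longest walk that ends in $y$ and is a subsequence of the first $k$ sweeps. The numbers of times a walk crosses an edge in its two directions differ by at most one. Under a static order this forces $l\le2k+n$, so the speed-up is at most 2. Alternating left-to-right and right-to-left sweeps gives a speed-up of at least $n-1$.

## VI. Two Orders Can Beat Every Static Order

The corridor gains from changing the policy together with the order. We now show that a polynomial gain is possible with only one action per state.

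*Theorem 4:* There is a constant $C$ such that, for infinitely many $m$, there is an irreducible Markov chain with $m^3\le n\le Cm^3$ states and at most $C$ successors per state, and a schedule $\Sigma$ that alternates two orders, with the following properties.

1. In the unit-reward problem with $\gamma=1-m^{-2}$, we have $\tau_{\rm sync}=m^2$, $\tau_{\rm stat}\ge m/C$ and $\tau(\Sigma)\le C$.
2. In the corresponding single-action MDP, $S_{\rm stat}\le Cm$ and $\liminf_{\gamma\to1}s_\gamma(\Sigma)\ge m^2/C$.

Hence Theorems 1 and 2, and both bounds of Theorem 3, are tight up to constant factors.

A matching between two copies of $\{1,\dots,m\}$ is *monotone* if its edges have the same order by left endpoint as by right endpoint. We use the theorem of Bourgain and Yehudayoff [13], in the form stated in [14, Theorem 1]. For some fixed $\epsilon>0$ and infinitely many $m$, there is a union of a bounded number of monotone matchings in which every set $I$ of at most $m/2$ left vertices has at least $(1+\epsilon)|I|$ neighbours.

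*Proof:* Add the identity matching to such a graph, allowing parallel edges. Call the result $G$, and let $d\ge2$ be its number of nonempty matchings.

Consider a vertex set $Z$ with $|Z|\le m$ and $e$ boundary edges. Let $I$ consist of the indices with both copies in $Z$. At most $e$ indices have exactly one copy in $Z$, so the left copy of $I$ has at most $|I|+2e$ neighbours. Hence $\epsilon|I|\le2e$, and

$$|Z|\le(1+4/\epsilon)\,e.\tag{11}$$

*The chain.* Replace every edge of $G$ by a path of $m$ edges. The resulting graph $G'$ has between $m^2$ and $dm^2$ vertices. Each vertex has a *height*, from $0$ on the left side to $m$ on the right side.

Partition the vertices into *lanes*. Each side of $G$ is one lane. For every matching and every height strictly between $0$ and $m$, the vertices of that height on the paths of that matching form one lane. There are at most $dm$ lanes, and each inherits a linear order from its side or its matching.

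A state is a pair $(v,u)$, where $v$ is a vertex of $G'$ and $1\le u\le m$. A transition has two stages.

1. *Advance.* If $u<m$, increase $u$ by one. Otherwise set $u=1$ and replace $v$ by its cyclic successor in its lane. Passing from the last vertex of a lane to the first is called a *wrap*.
2. *Diffuse.* Move $v$ to each neighbour in $G'$ with probability $1/(2d)$, and otherwise leave it in place.

The first stage is a permutation and the second is symmetric. Thus the transition matrix $T$ is doubly stochastic, and its positive entries are at least $1/(2d)$.

*Every static order is slow.* Let $G''$ be the Cartesian product of $G'$ with the path on $\{1,\dots,m\}$. Suppose that a set $Z$ of states separates $\beta$ ordered pairs with $T(x,x')>0$ and cuts $\beta'$ edges of $G''$. An edge from $(v,u)$ to $(v,u+1)$ is itself a transition. The ends of an edge from $(v,u)$ to $(v',u)$ are both successors of the state that advances to $(v,u)$. It follows that $\beta'\le(d+1)\beta$. Since $G''$ is connected by Equation 11 and $T$ is doubly stochastic, $T$ is irreducible.

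Now let $Z$ consist of the first $\lfloor n/2\rfloor$ states of an order $\sigma$. It separates two independent uniform states $(v,u)$ and $(v',u')$ with probability at least $1/3$. Write $\bar v=v$ for a vertex of $G$, and otherwise let $\bar v$ be the left endpoint of the path containing $v$. If the two states are separated, then so is some consecutive pair in

$$(v,u),\quad(v,u'),\quad(\bar v,u'),\quad(\bar v',u'),\quad(v',u').$$

The first pair is separated with probability at most $\beta'/m^2$, because at most $\beta'$ vertices $v$ allow this. The second and fourth pairs are each separated with probability at most $\beta'm/n\le\beta'/m^2$, because one cut edge affects at most $m$ states on its path.

For the third pair, apply Equation 11 in each layer $u'$. The smaller of the two parts into which $Z$ divides the vertices of $G$ has, on average over $u'$, size at most $(1+4/\epsilon)\beta'/m$. Each of $\bar v,\bar v'$ takes any given value with probability at most $d/m$. The third pair is therefore separated with probability at most $2d(1+4/\epsilon)\beta'/m^2$.

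These four bounds imply $\beta'=\Omega(m^2)$, and hence $\beta=\Omega(m^2)$. Half of the stationary flow across the cut leaves $Z$, and all of that half is counted in $\varphi(\sigma)$. Thus every order satisfies

$$\varphi(\sigma)\ge\frac{\beta}{4dn}=\Omega(1/m).$$

Equations 3 and 10 give both claims about static orders.

*Two orders are fast.* A state $(v,u)$ of height below $m$ has a *left key* $(i,u)$, where $i$ is the index of $\bar v$. Keys are compared lexicographically. Because the matchings are monotone, every transition without a wrap between such states strictly increases the left key. Let $\sigma_L$ list these states by decreasing left key, with ties broken arbitrarily, followed by the remaining states. Define $\sigma_R$ symmetrically, using right endpoints and the states of positive height. Let $\Sigma$ alternate $\sigma_L$ and $\sigma_R$.

Divide a stationary trajectory of length $l$ into phases. A left phase lasts until height $m$ is reached, at which point a right phase begins. A right phase lasts until height $0$ is reached. The first phase is left unless the initial height is $m$. Cut the trajectory at every phase change and every wrap. Each piece, read backwards, is a subsequence of $\sigma_L$ or of $\sigma_R$. The reversed trajectory therefore needs at most two sweeps per piece.

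One state per lane causes a wrap, so the expected number of wraps is at most $l\,dm/n\le dl/m^2$.

Let $c_t$ count the phase changes up to time $t$. Let $h_t$ be the height in a left phase, and $m$ minus the height in a right phase. Away from the two sides, the height is a lazy symmetric random walk. From a side it moves by at most one. Hence $m^2c_t+h_t^2-t$ is a supermartingale, and $\mathbb Ec_l\le1+l/m^2$. Consequently

$$\mathbb EN_\Sigma\le4+2(d+1)\,l/m^2.$$

Averaging over a geometric length of mean $m^2$ gives $\tau(\Sigma)\le2d+6$. Lemma 5(b) gives $\liminf_{\gamma\to1}s_\gamma(\Sigma)\ge m^2/(2d+2)$. ■

## VII. Conclusion

We have determined, up to constants, how far the observation of [3] that static orders compete with dynamic ones holds in the worst case, when each sweep backs up every state once:

- In policy evaluation from a monotone initialisation, the best static mean convergence time is $O(\sqrt{\tau_{\rm dyn}\tau_{\rm sync}})$ and $O(n^{1/3}\tau_{\rm dyn})$.
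- In value iteration with a unique optimal policy and a strictly pessimistic or optimistic initialisation, the dynamic speed-up is $O(S_{\rm stat}^2)$ and $O(n^{1/3}S_{\rm stat})$, where $S_{\rm stat}$ is the best static speed-up as $\gamma\to1$. If static orders gain only a constant factor, then so do dynamic orders.
- Two alternating orders attain all these bounds on sparse chains with a single action per state.

Theorems 1 and 2 hold at every fixed discount factor, whereas Theorem 3 measures static orders in the limit $\gamma\to1$. Whether the same bounds hold when both asymptotic rates are taken at one fixed $\gamma$ remains open.
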